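\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\MaxProb}{\textsc{Max-ProbEF1}}

\begin{document}

\title{The Probability of Almost Envy-freeness:\\ Tight Bounds for Any Fixed Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $m$ indivisible goods must be divided among a fixed number $n\ge 2$ of agents before their valuations are known. We determine how likely the allocation can be made to be envy-free up to one good (EF1) in the worst case. Our main theorem is that, for every profile of monotone valuations, an $\Omega(m^{-(n-1)/2})$ fraction of all $n^m$ allocations are EF1. The bound is tight up to a factor depending only on $n$, and was previously known for two agents. Hence, under any joint distribution of monotone valuations, some allocation is EF1 with probability $\Omega(m^{-(n-1)/2})$, and random sampling finds one. This guarantee is also tight. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the highest EF1-probability cannot be approximated within $m^{(n-1)/2-\epsilon}$, even for identical additive valuations. When the agents' valuations are independent, the approximation threshold under the same assumption is $n^n$.
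\end{abstract}

\section{Introduction}

Resources are often divided before anyone knows exactly what they are worth to the recipients. A planner who has only a probability distribution over preferences may then look for the allocation that is most likely to be fair once the preferences are realized. Aziz, Iliffe, Li, Ritossa, Sun and Suzuki~\cite{AIL} studied this objective for house allocation, where each agent receives one item. Among their open directions are the best approximation ratio when preferences are correlated, and the corresponding problems for general resource allocation.

We take up the general setting. All $m$ goods are divided among $n$ agents, and each agent has a monotone valuation over bundles. Exact envy-freeness can be impossible here even without uncertainty, so we use its standard relaxation, envy-freeness up to one good (EF1). When valuations are known, an EF1 allocation always exists~\cite{LMMS}. We ask how much of this guarantee survives uncertainty, and how well one can approximate \MaxProb, the problem of finding the allocation most likely to be EF1.

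Both questions lead to one that involves no uncertainty at all: \emph{how many EF1 allocations must an instance have?} If every profile has many, then some allocation is EF1 for many profiles. Suksompong~\cite{Suk} found the exact answer for two agents, which is of order $2^m/\sqrt m$. His proof uses Harper's isoperimetric theorem and the fact that, with two agents, the fair partitions separate the hypercube into two sides. With more agents the fair partitions need not separate anything, and to our knowledge the order of magnitude was open already for three agents with additive valuations.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Joint probability & Lottery\\
\midrule
EF1-probability that can be guaranteed & $\Theta(m^{-(n-1)/2})$ & $n^{-n}$\\
Ratio achievable for \MaxProb & $O(m^{(n-1)/2})$ & $n^n$\\
Ratio not achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$ & $m^{(n-1)/2-\epsilon}$ & $n^n-\epsilon$\\
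\bottomrule
\end{tabular}
\caption{Results for a fixed number $n\ge2$ of agents with monotone valuations and any fixed $\epsilon>0$. The lottery guarantee is the infimum over all $m$. The algorithm for the joint probability model is randomized. All negative results hold for additive valuations.}
\label{tab:summary}
\end{table}

\subsection*{Contributions}

We settle the counting question, up to a constant factor, for every fixed number of agents. We then treat two uncertainty models of~\cite{AIL}: the joint probability model, which allows arbitrary correlation between agents, and the lottery model, in which agents are independent. Table~\ref{tab:summary} lists the results for these models. They concern the division of all goods, and do not determine the approximation ratio for house allocation.

\paragraph{The Number of EF1 Allocations}
Our main result, Theorem~\ref{thm:count}, states that for any monotone valuations a uniformly random allocation is envy-free up to $c$ goods (EF$c$) with probability at least
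\[
\gamma_n\cdot\min\{1,\,c/\sqrt m\}^{\,n-1},
\]
where $\gamma_n>0$ depends only on $n$. Up to such a factor, this is the probability that the bundle \emph{sizes} differ by at most $c$. So no pattern of complements, substitutes or disagreement between agents makes fair allocations substantially rarer than they are when everyone just counts goods. For fixed $n$, it follows that EF1 allocations can be sampled uniformly and counted approximately in randomized polynomial time.

\paragraph{Joint Probability Model}
By averaging, for fixed $n$ some allocation is EF1 with probability $\Omega(m^{-(n-1)/2})$ under any distribution of monotone profiles, and this is best possible (Theorem~\ref{thm:joint}). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm improves the exponent, even on instances that have a certainly envy-free allocation (Theorem~\ref{thm:hard}). Thus the optimal approximation exponent is attained, in expectation, by an algorithm that never looks at the preferences.

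\paragraph{Lottery Model}
For independent agents, known ideas~\cite{Iga,SS} combine to give EF1-probability $n^{-n}$ for any number of goods. Our reduction shows that, for fixed $n$, the resulting ratio $n^n$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:lottery}).

\section{Related Work}

The uncertainty models that we use were studied for Pareto optimality in~\cite{ABHR} and for envy-free house allocation in~\cite{AIL}. The latter paper rules out ratios below $6/5$ for house allocation in the joint probability model, assuming $\mathrm{P}\ne\mathrm{NP}$. Peters et al.~\cite{PPZ} maximize the probability of envy-freeness in rent division. Igarashi and Oh~\cite{IO} consider bundles of goods with independent additive utilities, and bound the probability that an ex-ante envy-free allocation is envy-free ex post under assumptions such as log-concavity or symmetry. Our guarantee for the joint probability model assumes nothing about the distribution.

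On counting, the closest work is the two-agent theorem of Suksompong~\cite{Suk}. Neoh and Teh~\cite{NT} count EFX allocations in instances with few goods. Two results outside fair division have a similar flavor. Beck~\cite{Beck} proved that a randomly signed sum of $m$ unit vectors in $\R^d$ has norm at most $\sqrt d$ with probability $\Omega_d(m^{-d/2})$. Gromov's waist theorem~\cite{Gro} extends isoperimetry on spheres and in Gaussian space to higher codimension. We use neither: our valuations are nonlinear, and we need bounds at the scale of a single good.

Bil\`o et al.~\cite{Bilo} used Sperner's lemma and virtual valuations to cut a path of goods into EF2 intervals, and Igarashi~\cite{Iga} improved this to EF1. Her theorem already gives EF1-probability $\Omega(m^{-(n-1)})$ in the joint probability model, because there are only $O(m^{n-1})$ allocations into intervals. Our Lemma~\ref{lem:round} is a continuous version of her rounding argument. We also use the coordinate-by-coordinate coupling from transportation proofs of concentration, as in Marton~\cite{Mar}; see~\cite{EMM} for an algorithmic form. The new step is to use this coupling to build a random path of only $O(\sqrt m)$ goods on which the topological argument still works, while controlling the likelihood of all ways of cutting the path at once.

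\section{Preliminaries}

Let $N=[n]$ be the set of agents, where $n\ge2$, and let $M=[m]$ be the set of goods. A set function $v$ is \emph{monotone} if $v(S)\le v(S')$ whenever $S\subseteq S'$. Each agent $i$ has a monotone valuation $v_i:2^M\to\R$. A valuation is \emph{additive} if $v(S)=\sum_{g\in S}v(g)$ with all $v(g)\ge0$.

An \emph{allocation} is an ordered partition $A=(A_1,\dots,A_n)$ of $M$ into possibly empty bundles. We write $A(g)$ for the owner of good $g$. For an integer $c\ge0$, the allocation is \emph{EF$c$} if for all $i,j\in N$ there is a set $C\subseteq A_j$ with $|C|\le c$ and $v_i(A_i)\ge v_i(A_j\setminus C)$. It is \emph{envy-free} if it is EF$0$.

We consider two models of uncertainty.
\begin{itemize}
\item \textbf{Joint Probability Model}: The profile $(v_1,\dots,v_n)$ is drawn from an arbitrary distribution.
\item \textbf{Lottery Model}: Each $v_i$ is drawn from its own distribution, independently of the others.
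\end{itemize}
Distributions have finite support. This is no restriction for existence results, as there are finitely many weak orders on bundles. In the problem \MaxProb, the supports and probabilities are listed explicitly, and the task is to find an allocation of largest EF1-probability. Our algorithms access valuations by value queries, and our reductions produce explicit additive valuations. In both models, the EF1-probability of a given allocation can be computed in polynomial time by going through the supports.

The notation $O_n(\cdot)$ and $\Omega_n(\cdot)$ hides factors depending only on $n$. For an integer $L\ge1$, let $\Delta_L$ be the simplex of real vectors $0=x_0\le x_1\le\dots\le x_n=L$. We call its integer points \emph{cut vectors}; there are at most $(L+1)^{n-1}$ of them. We use the following rainbow form of the KKM lemma.

\begin{lemma}[Gale~\cite{Gale}]\label{lem:gale}
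Let $C_{ij}\subseteq\Delta_L$ be closed sets for $i,j\in N$. Suppose that for every $i$ and every $x\in\Delta_L$ there is a $j$ with $x_{j-1}<x_j$ and $x\in C_{ij}$. Then $\bigcap_i C_{i\pi(i)}\neq\emptyset$ for some permutation $\pi$ of $N$.
\end{lemma}

\section{Initial Structural Results}

We first extend valuations on a path to fractional intervals, in a way that can be rounded without knowing the valuations. For a monotone function $u$ on subsets of $[L]$ and integers $s,t$, put
\[
u(s,t)=u(\{b\in[L]:s<b\le t\}),\qquad u^-(s,t)=\min\{u(s+1,t),\,u(s,t-1)\}.
\]
Thus $u^-(s,t)$ is the value of an interval after at most one element is deleted. We do not assume $u(\emptyset)=0$.

\begin{lemma}\label{lem:round}
To each monotone $u:2^{[L]}\to\R$ one can assign a continuous function $\phi_u:[0,L]^2\to\R$ so that the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\phi_u(x,x)=u(\emptyset)$, and $\phi_u(x,y)\ge u(s,t)$ for all integers $s\ge x$ and $t\le y$.
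\item For every $x\in\Delta_L$ there is a cut vector $s$ such that, for all monotone $u$ and all $j\in N$,
\[
u^-(s_{j-1},s_j)\le\phi_u(x_{j-1},x_j)\le u(s_{j-1},s_j).
\]
\end{enumerate}
\end{lemma}

The proof, which follows Igarashi's idea of treating the two ends of an interval differently~\cite{Iga}, is in the appendix.

Call an allocation \emph{$c$-fair} if some permutation of its bundles is EF$c$. The next lemma finds a $c$-fair allocation by moving only a designated reserve of goods. Its hypothesis is that every bundle without its reserve is worth no more than any bundle with its reserve.

\begin{lemma}\label{lem:complete}
Let $Y$ be an allocation, and split each $Y_j$ into disjoint sets $X_j$ and $T_j$. Suppose that
\begin{equation}\label{eq:sandwich}
v_i(X_j)\le v_i(Y_\ell)\qquad\text{for all } i,j,\ell\in N.
\end{equation}
Let $K\ge1$, and suppose that each $T_j$ is partitioned into possibly empty blocks $B_{(j-1)K+1},\dots,B_{jK}$ of at most $c$ goods each. For a cut vector $s\in\Delta_{nK}$, define the allocation $Z^s$ by
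\begin{equation}\label{eq:Z}
Z^s_j=X_j\cup\bigcup_{s_{j-1}<b\le s_j}B_b .
\end{equation}
Then $Z^s$ is $c$-fair for some $s$.
\end{lemma}

\begin{proof}
For $I\subseteq[nK]$ let $u_{ij}(I)=v_i(X_j\cup\bigcup_{b\in I}B_b)$. For $x\in\Delta_{nK}$ let $\Phi_{ij}(x)=\phi_{u_{ij}}(x_{j-1},x_j)$. Let $C_{ij}$ be the closed set of points $x$ at which $\Phi_{ij}(x)=\max_k\Phi_{ik}(x)$.

Fix $i$ and $x$, and let $\ell\ge1$ be the least index with $x_\ell\ge\ell K$. It exists because $x_n=nK$, and it satisfies $x_{\ell-1}\le(\ell-1)K$. By Lemma~\ref{lem:round}(a) and \eqref{eq:sandwich}, every $j$ with $x_{j-1}=x_j$ has
\[
\Phi_{ij}(x)=v_i(X_j)\le v_i(Y_\ell)\le\Phi_{i\ell}(x).
\]
So the maximum is attained by an interval of positive length, and Lemma~\ref{lem:gale} gives a permutation $\pi$ and a point $x\in\bigcap_iC_{i\pi(i)}$. Round $x$ to $s$ by Lemma~\ref{lem:round}(b). For all $i,j$,
\[
v_i(Z^s_{\pi(i)})\ge\Phi_{i\pi(i)}(x)\ge\Phi_{ij}(x)\ge u_{ij}^-(s_{j-1},s_j).
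\]
The last term is agent $i$'s value for $Z^s_j$ with at most one block removed. Hence giving $Z^s_{\pi(i)}$ to each agent $i$ is EF$c$.
\end{proof}

\section{The Number of EF1 Allocations}

\begin{theorem}\label{thm:count}
For every $n\ge2$ there is a constant $\gamma_n\ge\exp(-O(n^3\log n))$ such that, for all integers $m,c\ge1$ and all monotone valuations $v_1,\dots,v_n$, the number of EF$c$ allocations is at least
\[
\gamma_n\cdot\min\{1,\,c/\sqrt m\}^{\,n-1}\cdot n^m .
\]
When $v_i(S)=|S|$ for all $i$, this bound is tight up to a factor depending only on $n$.
\end{theorem}

The plan is as follows. We draw a uniformly random allocation $Y$ and reserve $O_n(\sqrt m)$ of its goods so that \eqref{eq:sandwich} holds. For $c=1$, Lemma~\ref{lem:complete} then finds a fair allocation among $O_n(m^{(n-1)/2})$ candidates $Z^s$. If each candidate were uniformly distributed, a union bound would finish the proof. However, moving $\sqrt m$ goods carelessly can distort probabilities by a factor exponential in $\sqrt m$. We therefore choose the reserve online, one good at a time, and show that with constant probability the distortion is bounded by a constant for all $s$ simultaneously.

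\subsection{Choosing the Reserve}

Let $\nu$ be the distribution of a random subset of $M$ that contains each good independently with probability $1/n$. Put
\[
\delta=\frac1{4n^2},\qquad \Lambda=n\ln(4n^2)>4 .
\]
For each agent $i$, let $\tau_i$ be the least number with $\nu(v_i\le\tau_i)\ge\delta$. Then
\begin{equation}\label{eq:quantile}
\nu(v_i<\tau_i)<\delta .
\end{equation}
Let $\mathcal D=\{S\subseteq M: v_i(S)\le\tau_i\text{ for all }i\}$. This is an intersection of $n$ families that are closed under taking subsets. By Harris's inequality~\cite{Har}, such families are positively correlated under a product measure. Hence $\nu(\mathcal D)\ge\delta^n=e^{-\Lambda}$.

For a good $g$ and a set $S\subseteq[g-1]$ in $\mathcal D$, define
\[
q_g(S)=\Pr_{X\sim\nu}\bigl[g\in X\ \big|\ X\in\mathcal D,\ X\cap[g-1]=S\bigr].
\]
Given $X\cap[g-1]=S$, including $g$ cannot make the event $X\in\mathcal D$ more likely. So $q_g(S)\le1/n$ by Bayes' rule.

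We now build $Y$, the sets $X_j$ and the reserves $T_j$, starting from empty sets. For $g=1,\dots,m$ in turn:
\begin{enumerate}
\item For each $j\in N$, set $r_{gj}=1-n\,q_g(X_j\cap[g-1])\in[0,1]$.
\item Draw $Y(g)$ uniformly from $N$, independently of the past.
\item With $j=Y(g)$, add $g$ to $T_j$ with probability $r_{gj}$, and otherwise add $g$ to $X_j$.
\end{enumerate}
Let $\mathcal H_g$ denote the history of the first $g$ steps. Each $r_{gj}$ is determined by $\mathcal H_{g-1}$. The allocation $Y$ is uniform, so each $Y_j=X_j\cup T_j$ has distribution $\nu$.

\begin{lemma}\label{lem:energy}
For each $j\in N$, we have $X_j\in\mathcal D$ with probability one, and
\[
\E\sum_{g}r_{gj}^2\le2n\Lambda,\qquad \E|T_j|\le\sqrt{2m\Lambda/n}.
\]
\end{lemma}

\begin{proof}
Given $\mathcal H_{g-1}$, good $g$ enters $X_j$ with probability $(1-r_{gj})/n=q_g(X_j\cap[g-1])$. By induction on $g$, the process is well defined and $X_j$ has distribution $\nu(\,\cdot\mid\mathcal D)$. The relative entropy of this distribution with respect to $\nu$ is $\ln(1/\nu(\mathcal D))\le\Lambda$.

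Write $\mathrm{kl}(q\,\|\,p)$ for the relative entropy of two Bernoulli distributions. Its second derivative in $q$ is $1/(q(1-q))$, so $\mathrm{kl}(q\,\|\,p)\ge(p-q)^2/(2p)$ for $q\le p$. The chain rule gives
\[
\Lambda\ge\sum_g\E\,\mathrm{kl}\Bigl(\frac{1-r_{gj}}n\,\Big\|\,\frac1n\Bigr)\ge\frac1{2n}\,\E\sum_gr_{gj}^2 .
\]
Finally, $\E|T_j|=\frac1n\E\sum_gr_{gj}\le\frac1n\sqrt{m\cdot2n\Lambda}$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Comparing the Candidates with a Uniform Allocation}

Let $K=\lceil4\sqrt{2nm\Lambda}/c\rceil$. Put the $k$-th good that enters $T_j$ into the block with index
\[
(j-1)K+\min\{\lceil k/c\rceil,K\}.
\]
For each cut vector $s\in\Delta_{nK}$, define $Z^s$ by \eqref{eq:Z}. This allocation is always defined, and all blocks have at most $c$ goods if $|T_j|\le cK$ for every $j$.

Let $d^s_{gj}$ be the index of the bundle of $Z^s$ that would receive $g$ if $g$ entered $T_j$. It is a nondecreasing function of $|T_j\cap[g-1]|$. Therefore it is \emph{determined by $\mathcal H_{g-1}$}, and it is \emph{nondecreasing in $g$}. We use the first property in Lemma~\ref{lem:change} and the second in Lemma~\ref{lem:uniform}.

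For every $\ell\in N$,
\begin{equation}\label{eq:law}
\Pr[Z^s(g)=\ell\mid\mathcal H_{g-1}]=\frac{1+a^s_g(\ell)}n,\qquad\text{where}\quad
a^s_g(\ell)=\sum_{j}r_{gj}\bigl(\ind[d^s_{gj}=\ell]-\ind[j=\ell]\bigr).
\end{equation}
Define $W^s=\prod_g\bigl(1+a^s_g(Z^s(g))\bigr)$, which is positive with probability one.

\begin{lemma}\label{lem:change}
For every cut vector $s$, every set $\mathcal G$ of allocations and every $w>0$,
\[
\Pr[Z^s\in\mathcal G\text{ and }W^s\le w]\le w\,|\mathcal G|/n^m .
\]
\end{lemma}

\begin{proof}
Fix an allocation $A$. Let $F_g=\ind[Z^s(g)=A(g)]/(1+a^s_g(A(g)))$, with $F_g=0$ if the denominator vanishes. Then $F_g$ is determined by $\mathcal H_g$, and $\E[F_g\mid\mathcal H_{g-1}]\le1/n$ by \eqref{eq:law}. Hence
\[
\frac1w\Pr[Z^s=A\text{ and }W^s\le w]\le\E\,\frac{\ind[Z^s=A]}{W^s}=\E\prod_gF_g\le n^{-m}.
\]
Summing over $A\in\mathcal G$ proves the lemma.
\end{proof}

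The cut vector supplied by Lemma~\ref{lem:complete} depends on the entire outcome of the process. We therefore need a bound on $W^s$ that holds for all $s$ together.

\begin{lemma}\label{lem:uniform}
With probability at least $3/4$, we have $W^s\le e^{32n^2\Lambda}$ for all cut vectors $s$.
\end{lemma}

\begin{proof}
Let $T=\bigcup_jT_j$ and $\rho_g=\sum_jr_{gj}$. We have $|a^s_g(\ell)|\le\rho_g$ for all $\ell$, and $Z^s(g)=Y(g)$ for $g\notin T$. Thus
\[
\ln W^s\le\sum_ga^s_g(Z^s(g))\le\sum_ga^s_g(Y(g))+2\sum_{g\in T}\rho_g .
\]
For $j,\ell\in N$ and $0\le t\le m$, define
\[
U^{j\ell}_t=\sum_{g\le t}r_{gj}\bigl(\ind[Y(g)=\ell]-\ind[Y(g)=j]\bigr).
\]
These $n^2$ processes are martingales, and they do not depend on $s$. By the definition of $a_g^s$,
\[
\sum_ga^s_g(Y(g))=\sum_{j,\ell}\ \sum_{g:\,d^s_{gj}=\ell}\bigl(U^{j\ell}_g-U^{j\ell}_{g-1}\bigr).
\]
Since $d^s_{gj}$ is nondecreasing in $g$, each inner sum runs over an interval and telescopes. So for every $s$,
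\[
\ln W^s\le Q:=2\sum_{j,\ell}\max_t|U^{j\ell}_t|+2\sum_{g\in T}\rho_g .
\]

It remains to bound $\E Q$. By Lemma~\ref{lem:energy}, $\E(U^{j\ell}_m)^2\le\frac2n\E\sum_gr_{gj}^2\le4\Lambda$. Doob's $L^2$ maximal inequality then gives $\E\max_t|U^{j\ell}_t|\le4\sqrt\Lambda$. Also $\Pr[g\in T\mid\mathcal H_{g-1}]=\rho_g/n$, so
\[
\E\sum_{g\in T}\rho_g=\frac1n\,\E\sum_g\rho_g^2\le\E\sum_{g,j}r_{gj}^2\le2n^2\Lambda .
\]
Hence $\E Q\le8n^2\sqrt\Lambda+4n^2\Lambda\le8n^2\Lambda$. As $Q\ge0$, Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Consider the following events.
\begin{enumerate}[label=(\roman*)]
\item $v_i(Y_\ell)\ge\tau_i$ for all $i,\ell$. By \eqref{eq:quantile}, this fails with probability at most $n^2\delta=1/4$.
\item $|T_j|\le cK$ for all $j$. By Lemma~\ref{lem:energy} and Markov's inequality, this fails with probability at most $\sqrt{2nm\Lambda}/(cK)\le1/4$.
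\item $W^s\le e^{32n^2\Lambda}$ for all $s$. By Lemma~\ref{lem:uniform}, this fails with probability at most $1/4$.
\end{enumerate}
With probability at least $1/4$, all three hold. In that case $v_i(X_j)\le\tau_i\le v_i(Y_\ell)$ for all $i,j,\ell$, and all blocks have at most $c$ goods. By Lemma~\ref{lem:complete}, some $Z^s$ lies in the set $\mathcal G$ of $c$-fair allocations. Lemma~\ref{lem:change} now gives
\[
\frac14\le\sum_s\Pr\bigl[Z^s\in\mathcal G\text{ and }W^s\le e^{32n^2\Lambda}\bigr]\le(nK+1)^{n-1}e^{32n^2\Lambda}\,\frac{|\mathcal G|}{n^m}.
\]
At least $|\mathcal G|/n!$ allocations are EF$c$, and $nK+1\le5n\sqrt{2n\Lambda}\cdot\max\{1,\sqrt m/c\}$. The lower bound follows with
\[
\gamma_n=\Bigl(4\,n!\,e^{32n^2\Lambda}\bigl(5n\sqrt{2n\Lambda}\bigr)^{n-1}\Bigr)^{-1}.
\]

For tightness, let $v_i(S)=|S|$. In an EF$c$ allocation every bundle size is within $c$ of $m/n$, which leaves at most $(2c+1)^{n-1}$ vectors of sizes. By Stirling's formula, each is realized by $O_n(m^{-(n-1)/2}n^m)$ allocations. Together with the trivial bound $n^m$, this matches the lower bound.
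\end{proof}

For fixed $n$, the theorem says that conditioning a uniform allocation on being EF1 increases probabilities by at most a polynomial factor. We record two consequences.

\begin{corollary}\label{cor:sample}
Fix $n\ge2$, and let the valuations be monotone.
\begin{enumerate}[label=(\alph*)]
\item With value queries, a uniformly random EF1 allocation can be sampled in expected polynomial time, and the number of EF1 allocations has a fully polynomial randomized approximation scheme.
\item Let $m\ge2$, and let $w_1,\dots,w_k$ be additive functions that give each good a value in $[0,1]$. Some EF1 allocation $A$ satisfies $|w_t(A_j)-w_t(M)/n|=O_n(\sqrt{m\log(km)})$ for all $t$ and $j$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $p=\gamma_nm^{-(n-1)/2}$. For (a), draw uniform allocations and test each for EF1. The first success is uniform among EF1 allocations and takes at most $1/p$ trials in expectation. By Chebyshev's inequality, $O(1/(p\epsilon^2))$ trials estimate the EF1 fraction within a factor $1\pm\epsilon$ with probability at least $3/4$. For (b), Hoeffding's inequality shows that a uniform allocation has some deviation larger than $z$ with probability at most $2nke^{-2z^2/m}$. This is less than $p$ for some $z=O_n(\sqrt{m\log(km)})$.
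\end{proof}

\section{Joint Probability Model}

\subsection{Algorithm for \MaxProb}

\begin{theorem}\label{thm:joint}
Fix $n\ge2$, and consider the joint probability model with monotone valuations.
\begin{enumerate}[label=(\alph*)]
\item For all $m,c\ge1$, every instance has an allocation whose EF$c$-probability is at least $\gamma_n\min\{1,c/\sqrt m\}^{n-1}$.
\item For every $m$ there is an instance with identical additive valuations in which, for all $c\ge1$, every allocation has EF$c$-probability $O_n(\min\{1,c/\sqrt m\}^{n-1})$.
\item An allocation with EF1-probability $\Omega_n(m^{-(n-1)/2})$ can be found in expected polynomial time. It is an $O_n(m^{(n-1)/2})$-approximation for \MaxProb.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:count} to each profile in the support. It shows that the average EF$c$-probability over all allocations is at least the bound in (a), which proves (a).

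For (c), let $p=\gamma_nm^{-(n-1)/2}$. The EF1-probability of a uniform allocation lies in $[0,1]$ and has mean at least $p$. It is therefore at least $p/2$ with probability at least $p/2$. Draw allocations until one reaches $p/2$.

For (b), let all agents have the valuation $v(S)=|S\cap S^*|$, where $S^*$ is a uniformly random subset of $M$. We may assume that $c\le\sqrt m$ and that $m$ is large in terms of $n$. Fix an allocation, with $A_1$ a largest bundle. The values $v(A_j)$ are independent binomial variables, and EF$c$ requires them to be within $c$ of each other. If some bundle has fewer than $m/(8n)$ goods, this forces $v(A_1)\le m/(4n)$. Since $\E\,v(A_1)\ge m/(2n)$, that has probability $e^{-\Omega_n(m)}$. Otherwise, given $v(A_1)$, each of the other $n-1$ values independently lies within $c$ of it with probability $O_n(c/\sqrt m)$.
\end{proof}

\subsection{Complexity Results}

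Theorem~\ref{thm:joint}(b) leaves open whether one can do better on instances with a large optimum. We show that the exponent cannot be improved efficiently even when the optimum is one.

\begin{theorem}\label{thm:hard}
Fix $n\ge2$ and $\epsilon>0$. In the joint probability model with identical additive valuations, it is NP-hard under randomized reductions to distinguish the following cases:
\begin{itemize}
\item some allocation is envy-free with probability one;
\item every allocation has EF1-probability at most $m^{-(n-1)/2+\epsilon}$.
\end{itemize}
Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, \MaxProb{} has no randomized polynomial-time $m^{(n-1)/2-\epsilon}$-approximation.
\end{theorem}

We reduce from \textsc{3-Sat}. For an unsatisfiable formula, the bundle values of any allocation that could be EF1 will fluctuate by almost $\sqrt m$ in each of the $n-1$ directions orthogonal to $(1,\dots,1)$. To reach all these directions, we need a linear system that excludes every nontrivial solution with at most $n$ distinct real values.

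\paragraph{The linear system.}
Let $\Psi$ be a 3-CNF formula with variable set $V$. Let $\mathcal F$ be the set of functions $\{0,1\}^V\to\{0,1\}$ that depend on at most $3n$ variables. The set of \emph{types} is $\mathcal U=\mathcal F\times\Z_n$. The $n$ types $(0,j)$, where $0$ is the constant function, are called \emph{anchors}. For each $j\in\Z_n$ we impose the following equations on $y\in\R^{\mathcal U}$.
\begin{enumerate}[label=(E\arabic*)]
\item $y(f,j)+y(f',j)=y(f+f',j)+y(0,j)$, whenever $f$, $f'$ and their real sum $f+f'$ lie in $\mathcal F$.
\item $y(1,j)=y(0,j+1)$.
\item $y(f,j)=y(0,j)$, whenever some clause is violated by all assignments in $f^{-1}(1)$.
\end{enumerate}
Each equation has the form $\langle a,y\rangle=0$ with $a\in\Z^{\mathcal U}$, $\|a\|_1\le4$ and $\|a\|_\infty\le2$. Let $\mathcal E$ be the set of these vectors, and let $P=\max\{|\mathcal U|,|\mathcal E|\}$. For fixed $n$, the system can be written down in polynomial time. We identify $N$ with $\Z_n$.

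\begin{lemma}\label{lem:system}
\begin{enumerate}[label=(\alph*)]
\item If $\Psi$ is satisfiable, there is a map $\chi:\mathcal U\to N$ such that $\chi(f,\cdot)$ is a bijection for every $f$, and $\sum_{u:\chi(u)=\ell}a(u)=0$ for all $a\in\mathcal E$ and $\ell\in N$.
\item If $\Psi$ is unsatisfiable, every solution $y$ that takes at most $n$ distinct values is constant on the anchors.
\end{enumerate}
\end{lemma}

\paragraph{The valuations.}
Let $R=P^k$, where $k$ is a large constant to be chosen. There are $R$ goods of each type, so $M=\mathcal U\times[R]$ and $R\le m\le PR$. Put $H=24P^2$. For a vector $\xi\in[0,1]^{M\cup\mathcal E}$, define an additive valuation by
\[
v_\xi(u,r)=H\cdot\ind[u\text{ is an anchor}]+3P+\Bigl(\xi_{u,r}-\frac1R\sum_{r'\in[R]}\xi_{u,r'}\Bigr)+\sum_{a\in\mathcal E}\xi_a\,a(u).
\]
The last three terms add up to a number in $[0,6P]$. So every good has value in $[0,2H]$. Since $6Pm\le HR/4$, a bundle with $h$ anchor goods has value in $[Hh,\,H(h+R/4)]$.

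Call an allocation \emph{regular} if every bundle has at least $R/2$ anchor goods. Some bundle always has at least $R$ anchor goods. Hence, in an allocation that is not regular, some agent has envy greater than $HR/4$. For $R\ge8$, such an allocation is not EF1, whichever valuations $v_\xi$ the agents have.

\begin{lemma}\label{lem:spread}
Suppose that $\Psi$ is unsatisfiable, that $A$ is regular, and that $\xi$ is uniform in $[0,1]^{M\cup\mathcal E}$. There is $\theta=O_n(P^{n/2+2}/\sqrt R)$, not depending on $A$, such that
\begin{enumerate}[label=(\alph*)]
\item for any $j\ne\ell$, the probability that $|v_\xi(A_j)-v_\xi(A_\ell)|\le3H$ is at most $\theta$;
\item the probability that this holds for all $j,\ell$ at once is at most $\theta^{n-1}$.
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:system} and~\ref{lem:spread} are proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
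We may assume $\epsilon\le1/2$. Let $\eta=\epsilon/n$. We have $\theta=O_n(P^{(n+5)/2}m^{-1/2})$ and $2\le P\le m^{1/k}$. Choosing $k$ large in terms of $n$ and $\epsilon$ ensures that $\theta\le m^{-1/2+\eta}$, and that $R$ and $m$ exceed any constant needed below.

Draw $m^{n+1}$ independent uniform vectors $\xi$, and round their coordinates down to multiples of $2^{-b}$, where $b=\lceil\log_2(4Pm)\rceil$. The rounded vectors can be sampled exactly in polynomial time. Let $\mu$ be the uniform distribution on the resulting list of valuations. In our instance, one valuation is drawn from $\mu$ and given to all agents.

Suppose that $\Psi$ is satisfiable. Take $\chi$ from Lemma~\ref{lem:system}(a), and give all goods of type $u$ to agent $\chi(u)$. The terms involving $\xi$ cancel within each bundle. So for every $\xi$, each bundle has value $R(H+3P|\mathcal F|)$, and the allocation is certainly envy-free.

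Suppose that $\Psi$ is unsatisfiable. Call two bundles \emph{close} if their values differ by at most $2H$. Rounding changes the value of any bundle by at most $3Pm2^{-b}<1$. So for a regular allocation and one rounded sample, two given bundles are close with probability at most $\theta$, and all bundles are pairwise close with probability at most $\theta^{n-1}$.

Over all regular allocations, these are at most $n^{m+2}$ events. By Hoeffding's inequality, the frequency of any one of them in our list exceeds its probability by more than $m^{-(n-1)/2}$ with probability at most $e^{-2m^2}$. Thus, with probability at least $0.99$ over the construction, every regular allocation satisfies
\begin{align}
\Pr_\mu[A_j\text{ and }A_\ell\text{ are close}]&\le2m^{-1/2+\eta}\qquad\text{for all }j\ne\ell,\label{eq:pair}\\
\Pr_\mu[\text{all bundles are pairwise close}]&\le2m^{(n-1)(-1/2+\eta)}\le m^{-(n-1)/2+\epsilon}.\label{eq:all}
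\end{align}
No good is worth more than $2H$, so with identical valuations EF1 requires all bundles to be pairwise close. Allocations that are not regular are never EF1. This proves the gap.

For the last statement of the theorem, use the gap with $\epsilon/2$ in place of $\epsilon$, and compute the EF1-probability of the allocation returned by the approximation algorithm.
\end{proof}

\section{Lottery Model}

Independence removes the dependence on $m$. The following proposition is the plurality argument of Segal-Halevi and Suksompong~\cite{SS}, who obtained EF2 for a $1/n$ fraction of each of $n$ groups, combined with Igarashi's rounding~\cite{Iga}. We include it to show that our hardness result is tight.

\begin{proposition}\label{prop:lottery}
In the lottery model with monotone valuations, some allocation has EF1-probability at least $n^{-n}$. For fixed $n$, one can be found in polynomial time, which gives an $n^n$-approximation for \MaxProb.
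\end{proposition}

\begin{proof}
Let $C_{ij}$ be the set of $x\in\Delta_m$ for which, with probability at least $1/n$ over $v_i$, the index $j$ maximizes $\phi_{v_i}(x_{j-1},x_j)$. This set is closed because the support is finite. By Lemma~\ref{lem:round}(a), every realization has a maximizing interval of positive length. By the pigeonhole principle, the hypothesis of Lemma~\ref{lem:gale} holds.

Take $x\in\bigcap_iC_{i\pi(i)}$, round it by Lemma~\ref{lem:round}(b), and give the $\pi(i)$-th interval to agent $i$. The rounding does not depend on the realization. Hence each agent satisfies her EF1 conditions with probability at least $1/n$, independently of the others. To find such an allocation, try all of the at most $n!\,(m+1)^{n-1}$ allocations into intervals.
\end{proof}

\begin{theorem}\label{thm:lottery}
Fix $n\ge2$ and $\epsilon>0$. In the lottery model with identically distributed additive valuations, it is NP-hard under randomized reductions to distinguish instances with a certainly envy-free allocation from instances in which every allocation has EF1-probability at most $n^{-n}+\epsilon$. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, \MaxProb{} has no randomized polynomial-time $(n^n-\epsilon)$-approximation.
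\end{theorem}

\begin{proof}
Use the distribution $\mu$ from the proof of Theorem~\ref{thm:hard}, where $\eta\le1/4$, and let the agents draw from it independently. If $\Psi$ is satisfiable, the allocation constructed there has bundles of equal value under every $v_\xi$, so it is still certainly envy-free.

Suppose that $\Psi$ is unsatisfiable and that \eqref{eq:pair} holds. Only regular allocations can be EF1, so let $A$ be regular. Put $p_j=\Pr_{v\sim\mu}[v(A_j)\ge\max_\ell v(A_\ell)-2H]$. The EF1-probability of $A$ is at most $\prod_jp_j$. If two bundles are both within $2H$ of the maximum, then they are close. So \eqref{eq:pair} gives $\sum_jp_j\le1+2n^3m^{-1/4}$. As in~\cite[Theorem~4.4]{IO}, the AM--GM inequality now yields
\[
\prod_jp_j\le n^{-n}\bigl(1+2n^3m^{-1/4}\bigr)^n\le n^{-n}+\epsilon
\]
when $k$ is large enough. The last statement follows by applying the gap with a smaller $\epsilon$.
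\end{proof}

Applying this construction to any unsatisfiable formula also shows, with no complexity assumption, that the guarantee $n^{-n}$ cannot be increased.

\section{Conclusion}

For a fixed number of agents with monotone valuations, the minimum number of EF1 allocations is $\Theta(n^m/m^{(n-1)/2})$. This count gives the best EF1-probability that can be promised under correlated uncertainty, and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best approximation exponent.

Our constant $\gamma_n$ is probably far from optimal, and the bound says little when $n$ is large compared with $m$. It would be good to know whether $\gamma_n=n^{-O(n)}$ is possible. Two further questions are the exact minimum number of EF1 allocations for three agents, and whether our reductions can be made deterministic.

\appendix

\section{Missing Proofs}

\subsection*{Proof of Lemma~\ref{lem:round}}

\begin{proof}
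At \emph{grid points}, where $x$ and $y$ are multiples of $1/3$, define
\[
\phi_u(x,y)=\begin{cases}
u^-(\lfloor x\rfloor,\lceil y\rceil)&\text{if }x\notin\Z\text{ and }y+\frac13\in\Z,\\
u(\lceil x\rceil,\lfloor y\rfloor)&\text{otherwise.}
\end{cases}
\]
Extend $\phi_u$ bilinearly to each grid square. Then $\phi_u(x,y)$ is a convex combination of its values at the \emph{corners} $(x',y')$ obtained by rounding each coordinate up or down to a multiple of $1/3$.

(a) The corners of $(x,x)$ satisfy $|x'-y'|\le1/3$. In the second case of the definition, the interval is then empty. In the first case the value is $u^-(q-1,q)$ for an integer $q$. Both values equal $u(\emptyset)$.

Next, in the first case the value at any grid point is $\min\{u(\lceil x'\rceil,\lceil y'\rceil),u(\lfloor x'\rfloor,\lfloor y'\rfloor)\}$. So in both cases it is at least $u(\lceil x'\rceil,\lfloor y'\rfloor)$. If $s\ge x$ and $t\le y$ are integers, then all corners of $(x,y)$ have $\lceil x'\rceil\le s$ and $\lfloor y'\rfloor\ge t$. This gives $\phi_u(x,y)\ge u(s,t)$.

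(b) Let $J(s,t)$ be the real interval $[u^-(s,t),u(s,t)]$. It contains the six numbers
\begin{equation}\label{eq:six}
u(s,t),\quad u(s+1,t),\quad u(s,t-1),\quad u^-(s,t),\quad u^-(s-1,t),\quad u^-(s,t+1).
\end{equation}
For the last two, monotonicity gives $u(s,t-1)\le u^-(s-1,t)\le u(s,t)$ and $u(s+1,t)\le u^-(s,t+1)\le u(s,t)$. For integers $s$ and $q$, the grid values are as follows.
\[
\begin{array}{l|ll}
 & y'=q-\frac13 & y'\in\{q,\,q+\frac13\}\\[2pt]\hline
x'\in\{s-\frac23,\,s-\frac13\} & u^-(s-1,q) & u(s,q)\\[2pt]
x'=s & u(s,q-1) & u(s,q)\\[2pt]
x'\in\{s+\frac13,\,s+\frac23\} & u^-(s,q) & u(s+1,q)
\end{array}
\]

We choose $s_0=0,s_1,\dots,s_n$ from left to right, keeping $|s_j-x_j|<2/3$. Write $x=x_{j-1}$, $y=x_j$ and $s=s_{j-1}$. We choose $t=s_j$ according to three cases.
\begin{itemize}
\item If $|y-q|\le1/3$ for an integer $q$, let $t=q$. All corner values appear in the table, and they lie in $J(s,q)$ by \eqref{eq:six}. Also $s<x+2/3\le q+1$, so $s\le t$.
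\item If $q+1/3<y<q+2/3$ and $x\le s$, let $t=q+1$. Each corner value is $u(s,q)$ or $u^-(s-1,q+1)$, and both lie in $J(s,q+1)$. Also $s<x+2/3<q+4/3$, so $s\le t$.
\item If $q+1/3<y<q+2/3$ and $x>s$, let $t=q$. Each corner value is $u(s,q)$, $u(s+1,q)$ or $u^-(s,q+1)$, and all three lie in $J(s,q)$. Also $s<x<q+1$, so $s\le t$.
\end{itemize}
In each case $|t-y|<2/3$ and $\phi_u(x,y)\in J(s,t)$, and $t$ does not depend on $u$. Since $x_n=L$, the first case gives $s_n=L$. So $(s_0,\dots,s_n)$ is a cut vector with the required property.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:system}}

\begin{proof}
(a) Let $\alpha$ satisfy $\Psi$, and set $\chi(f,j)=j+f(\alpha)$. Each $\chi(f,\cdot)$ is a bijection. It suffices to check that $\chi$ sends the two sides of each equation to the same multiset of agents. For (E1), this holds because at least one of $f(\alpha)$ and $f'(\alpha)$ is zero. For (E2), both sides go to $j+1$. For (E3), we have $f(\alpha)=0$.

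(b) The argument is a discrete analogue of flat extension for moment problems~\cite{CF}. Let $y$ be a solution that takes at most $n$ values and has $y(0,j+1)\ne y(0,j)$ for some $j$. We construct a satisfying assignment.

Put $\psi(f)=y(f,j)-y(0,j)$. For $S\subseteq V$ with $|S|\le3n$ and $\beta\in\{0,1\}^S$, let $f_\beta\in\mathcal F$ be the indicator of agreeing with $\beta$. Let
\[
\Sigma_S=\{\beta\in\{0,1\}^S:\psi(f_\beta)\ne0\}.
\]
By (E1), $\psi$ is additive on disjoint events determined by $S$. These sets have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $|\Sigma_\emptyset|=1$, because $\psi(1)\ne0$ by (E2).
\item If $S\subseteq S'$ and $|S'|\le3n$, then every $\beta\in\Sigma_S$ has an extension in $\Sigma_{S'}$, by additivity.
\item $|\Sigma_S|\le n-1$. Indeed, all subset sums of the numbers $\psi(f_\beta)$, $\beta\in\Sigma_S$, are values of $\psi$, and $\psi$ takes at most $n$ values. Any $h$ nonzero reals have at least $h+1$ distinct subset sums: start with all the negative ones, remove them one by one, and then add the positive ones one by one.
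\item No $\beta\in\Sigma_S$ violates a clause whose variables lie in $S$, by (E3).
\end{enumerate}

Start with $S=\emptyset$. While adding at most three variables to $S$ can increase $|\Sigma_S|$, do so. By (i) and (iii), this stops after at most $n-2$ steps, so $|S|\le3(n-2)$. At that point $|\Sigma_{S\cup C}|\le|\Sigma_S|$ for every set $C$ of at most three variables. By (ii), each element of $\Sigma_S$ then has exactly one extension in $\Sigma_{S\cup C}$.

Fix $\beta\in\Sigma_S$, and let $\beta_C$ be its extension in $\Sigma_{S\cup C}$. Define $\alpha(x)=\beta_{\{x\}}(x)$ for each variable $x$. Let $C$ be the variable set of a clause, and let $x\in C$. By (ii), $\beta_{\{x\}}$ has an extension in $\Sigma_{S\cup C}$. This also extends $\beta$, so it equals $\beta_C$. Hence $\alpha$ agrees with $\beta_C$ on $C$, and it satisfies the clause by (iv).
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:spread}}

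\begin{proof}
The vector of bundle values $(v_\xi(A_j))_{j\in N}$ is an affine function of $\xi$. Let $\Gamma$ be its linear part. We first show that every unit vector $\lambda\in\R^N$ with $\sum_j\lambda_j=0$ satisfies
\begin{equation}\label{eq:singular}
\|\Gamma^\top\lambda\|_2\ge\sigma,\qquad\text{where }\sigma=\Omega_n\bigl(\sqrt R/P^{n/2}\bigr).
\end{equation}

Let $\bar y_u=\frac1R\sum_r\lambda_{A(u,r)}$, and define $\kappa\ge0$ by $\|\Gamma^\top\lambda\|_2^2=\kappa^2R$. Reading off the coefficients of $\xi$ in $\sum_j\lambda_jv_\xi(A_j)$, we get
\[
\kappa^2R=\sum_{u,r}\bigl(\lambda_{A(u,r)}-\bar y_u\bigr)^2+R^2\sum_{a\in\mathcal E}\langle a,\bar y\rangle^2 .
\]
Hence $|\langle a,\bar y\rangle|\le\kappa$ for every $a\in\mathcal E$, and
\begin{equation}\label{eq:heavy}
|\lambda_j-\bar y_u|\le\sqrt{2n}\,\kappa\qquad\text{whenever $A_j$ has at least $R/(2n)$ goods of type $u$.}
\end{equation}
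Let $\chi(u)$ be an agent who holds the most goods of type $u$. Then \eqref{eq:heavy} applies to $j=\chi(u)$. Define an integer matrix $G$ by $G_{aj}=\sum_{u:\chi(u)=j}a(u)$, so that $(G\lambda)_a=\sum_ua(u)\lambda_{\chi(u)}$. Since $\|a\|_1\le4$, each entry of $G\lambda$ is at most $(1+4\sqrt{2n})\kappa$ in absolute value. Thus $\|G\lambda\|_2=O_n(\sqrt P\,\kappa)$.

The $n\times n$ matrix $G^\top G$ is integral and positive semidefinite, and its trace is at most $16P$. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial, so it is at least $1$. Each nonzero eigenvalue is therefore at least $(16P)^{-(n-1)}$. So the orthogonal projection $\lambda'$ of $\lambda$ onto the kernel of $G$ satisfies
\[
\|\lambda-\lambda'\|_2\le(16P)^{(n-1)/2}\|G\lambda\|_2=O_n(P^{n/2}\kappa).
\]
The vector $y(u)=\lambda'_{\chi(u)}$ solves the linear system and takes at most $n$ values. By Lemma~\ref{lem:system}(b), it has a common value $z$ on the anchors.

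As $A$ is regular, each agent $j$ holds at least $R/(2n)$ goods of some anchor type $u$. By \eqref{eq:heavy},
\[
|\lambda_j-z|\le|\lambda_j-\bar y_u|+|\bar y_u-\lambda_{\chi(u)}|+|\lambda_{\chi(u)}-\lambda'_{\chi(u)}|=O_n(P^{n/2}\kappa).
\]
On the other hand, $\sum_j(\lambda_j-z)^2=1+nz^2\ge1$. So $\kappa=\Omega_n(P^{-n/2})$, which proves \eqref{eq:singular}.

Now let $\Pi$ be a $d\times n$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)$. By \eqref{eq:singular}, all $d$ singular values of $\Pi\Gamma$ are at least $\sigma$. Ball~\cite{Ball} proved that every central section of codimension $d$ of a unit cube has volume at most $2^{d/2}$. By the Brunn--Minkowski inequality, parallel sections are no larger. The density of $\Pi\Gamma\xi$ at a point is the volume of such a section divided by the product of the singular values, so it is at most $(\sqrt2/\sigma)^d$.

For (a), take $d=1$ and the row $(e_j-e_\ell)/\sqrt2$. For (b), take $d=n-1$. In either case the event confines $\Pi\Gamma\xi$ to a ball of radius $3H\sqrt n$, which lies in a cube of side $6H\sqrt n$. Its probability is therefore at most $\theta^d$, where $\theta=6\sqrt{2n}\,H/\sigma=O_n(P^{n/2+2}/\sqrt R)$.
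\end{proof}

\end{document}
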